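\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[a4paper,margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\title{How Much Does a Single Gas Measure Lose?\\ A Shorter Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A blockchain that protects several resources with one gas limit must turn away some blocks that it could have processed. Lavee, Nisan, Pai and Resnick showed that, when resource use is additive and blocks are divisible, the worst-case loss of the best gas measure is the reciprocal of the value of a zero-sum game. We give a shorter, self-contained proof of their full theorem. A gas measure is safe and loses a factor of at most $\alpha$ exactly when the gas of every block lies between its load and $\alpha$ times its load, where the load is the utilization of the busiest resource. The lower inequality identifies the best measure, and the upper inequality is the game. We also give a shorter proof of their theorem that deciding whether the resources can be split into two groups with a given loss is NP-complete. Our reduction uses only the resource costs $1$, $2$ and $4$, and shows that this problem is strongly NP-complete.
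\end{abstract}

\section{Introduction and Motivation}

The nodes of a blockchain have a limited time in which to download, execute and store each block, and each of these tasks puts its own ceiling on what a block may contain. Many protocols enforce all of the ceilings through one number: every operation is charged some gas, and the total gas of a block is capped. The charges must be high enough that no block under the cap overloads any resource. As a result, some harmless blocks are over the cap.

Suppose, for example, that there are two resources, computation and data, and that each operation uses only one of them. A block that takes a fraction $a$ of the available computation and a fraction $b$ of the available data can be processed when $\max(a,b)\le 1$. The most generous safe gas limit is $a+b\le 1$. Its safety and its factor-two loss are the two halves of
\[
\max(a,b)\;\le\; a+b\;\le\; 2\max(a,b).
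\]

Pricing the resources separately avoids such a loss, and has been studied both in theory \cite{DECA23,ADM25,KKPZ25} and through simulations calibrated to Ethereum \cite{WSLV26}. Lavee, Nisan, Pai and Resnick \cite{LNPR25} determined how much capacity is at stake for an arbitrary instruction set: the loss is the reciprocal of the value of a game between operations and resources. Their proof, the only one that we know of, is elementary and has four parts. A preliminary observation shows that a certain gas measure is safe and that it is minimal. The loss is then bounded from above by contradiction, turning a block into a strategy, and from below by turning an equilibrium strategy into a block and checking its gas and its feasibility.

We show that the general theorem can be read off a two-sided inequality like the one above. Once the definitions are written in this form, the best gas measure is found in one line, and its loss is the game after one change of variables. There is no preliminary lemma, no argument by contradiction, and no extremal block to construct and check.

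The simplification lies in this formulation, and the ingredients are standard. The change of variables is the one used in \cite{LNPR25}, and is a form of the classical passage between matrix games and linear programs (see \cite{D51,vS24}). What we call the load is the gauge, or Minkowski functional, of the set of feasible blocks \cite{R70}. Metering a block by its bottleneck resource is also the idea of EIP-8011 \cite{EIP8011}. The step that finds the best measure is the familiar fact that the least affine upper bound on a convex function over a simplex agrees with it at the vertices (see, e.g., \cite{FH76}). These references are for credit only: the proof of Theorem~\ref{th:main} invokes none of them.

\section{Model}

We use the model of \cite{LNPR25}. There are finite nonempty sets $I$ of operations and $J$ of resources, with $n=|J|$. Operation $i$ consumes $w_{ij}\ge 0$ units of resource $j$, whose capacity is $B_j>0$. A \emph{block} is a vector $x\in\mathbb{R}_{\ge0}^{I}$ of amounts of operations, and it is \emph{feasible} if $\sum_i x_iw_{ij}\le B_j$ for every $j$. An operation that consumes nothing can be charged nothing and deleted, so we assume that $W=(w_{ij})$ has no zero row. (The game below is defined only in this case.)

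\begin{definition}\label{def}
A \emph{gas measure} is a vector $h\in\mathbb{R}_{\ge0}^I$. For $\alpha\ge1$, it is an \emph{$\alpha$-approximate representation} of $(W,B)$ if every block with $h\cdot x\le1$ is feasible, and every feasible block has $h\cdot x\le\alpha$. The \emph{single-dimensional approximability} of $(W,B)$ is the least $\alpha$ for which such an $h$ exists.
\end{definition}

The gas measure and the game of \cite{LNPR25} are given by
\[
g_i=\max_j \frac{w_{ij}}{B_j}>0,
\qquad
u_{ij}=\frac{w_{ij}}{B_j\,g_i}.
\]
The minimizing player picks an operation $i$, the maximizing player picks a resource $j$, and the payoff is $u_{ij}$. Writing $\Delta$ for the set of probability vectors on $I$, the value of the game is
\[
\nu=\min_{p\in\Delta}\ \max_j\ \sum_i p_i\,u_{ij}.
\]
The payoffs lie in $[0,1]$ and every row contains a $1$, so $1/n\le\nu\le1$.

\section{Results}

\begin{theorem}[{\cite[Theorem 1]{LNPR25}}]\label{th:main}
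For every non-negative matrix $W$ without zero rows and all positive capacities $B$, the single-dimensional approximability of $(W,B)$ equals $1/\nu$, and the gas measure $g$ attains it.
\end{theorem}

The proof, given in Appendix~\ref{app:main}, works with the \emph{load} of a block,
\[
\ell(x)=\max_j\ \sum_i x_i\,\frac{w_{ij}}{B_j}.
\]
A block is feasible exactly when $\ell(x)\le1$, and $\ell(tx)=t\,\ell(x)$ for $t\ge0$. Both quantities in the theorem are loads. The charge $g_i$ is the load of the block $e_i$ that consists of one copy of operation $i$. The value $\nu$ is the smallest load of a block that $g$ declares to be exactly full, with $p_i$ the share of its gas that is spent on operation $i$.

For illustration, the running example of \cite{LNPR25} has rows $(2,1)$, $(6,2)$, $(9,1)$, $(10,1)$ and capacities $(15,3)$, so that $g=(\frac13,\frac23,\frac35,\frac23)$. The block $(5,0,0,3)$ has gas $11/3$ and load $8/3$. No block has a larger ratio of gas to load, since $g_i\le\frac58\cdot\frac{w_{i1}}{15}+\frac68\cdot\frac{w_{i2}}{3}$ for each $i$. The approximability is therefore $11/8$.

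\section{Optimal Partitions of the Resources}

If one gas measure loses too much, a designer can divide the resources into groups and meter each group on its own. For a nonempty set $P\subseteq J$, let $L(P)$ be the single-dimensional approximability of the system restricted to the resources in $P$.\footnote{Operations that use no resource in $P$ are deleted. If none remain, then $L(P)=1$.} The \emph{2-gas-partition problem} of \cite{LNPR25} asks, given rational $W$, $B$ and $\alpha_0$, whether $J$ has a partition into two groups $P_1,P_2$ with $L(P_1),L(P_2)\le\alpha_0$.

It is shown there that this problem is NP-complete. The reduction is from Equal Cardinality Partition. It encodes each integer in a pair of resources, solves the resulting games, and rules out partitions that are unbalanced or that separate a pair. We start instead from hypergraph coloring, and need only one block and one row sum. Since no large integers are encoded, the conclusion is also stronger.

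\begin{theorem}\label{th:partition}
The 2-gas-partition problem is NP-complete, even when every $w_{ij}$ belongs to $\{1,2,4\}$, every capacity is $6$, and $\alpha_0=4n/(2n+1)$. In particular, it is strongly NP-complete.
\end{theorem}

The proof is in Appendix~\ref{app:partition}. Like Theorem 2 of \cite{LNPR25}, this statement concerns partitions of the resources, and not arbitrary two-dimensional gas measures.

\section{Practical Bounds}

The load also simplifies two practical matters raised in \cite{LNPR25}.

\subsection{A Known Mix of Operations}

Suppose that operations occur in known proportions $f\ne0$. The true constraints admit the block $tf$ up to $t=1/\ell(f)$, and the gas limit admits it up to $t=1/(g\cdot f)$. The loss on this mix is thus $(g\cdot f)/\ell(f)$, and there is no need to convert the frequencies into a strategy. In the example above, $f=(1,1,1,1)$ has gas $34/15$ and load $27/15$, which recovers the loss of $34/27$ computed in \cite[Appendix A.3]{LNPR25}.

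\subsection{Non-additive Resource Use}

With parallel execution, two sets of operations may cost less together than they do apart. Our proof uses the formula for $\ell$ very little, and so it covers such savings as long as the load scales linearly with the block.

\begin{observation}\label{obs}
Let $\ell:\mathbb{R}_{\ge0}^I\to\mathbb{R}_{\ge0}$ be continuous and positive on nonzero blocks, with $\ell(tx)=t\,\ell(x)$ for $t\ge0$ and $\ell(x+y)\le\ell(x)+\ell(y)$. Call $x$ feasible if $\ell(x)\le1$. Then the gas measure $g_i=\ell(e_i)$ attains the single-dimensional approximability, which equals $1/\min\{\ell(x): x\ge0,\ g\cdot x=1\}$.
\end{observation}

The proof is in Appendix~\ref{app:obs}. One-time costs, such as the first read of a storage cell, do not scale linearly and are not covered.

\appendix
\section{Proofs}

\subsection{The Main Theorem}\label{app:main}

\begin{proof}[Proof of Theorem \ref{th:main}]
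Applied to all multiples $tx$ of each block, Definition~\ref{def} says that $h$ is an $\alpha$-approximate representation if and only if\footnote{For $a,b\ge0$, the condition ``$ta\le1$ implies $tb\le1$, for all $t\ge0$'' is equivalent to $b\le a$: when $b>a$, it fails at $t=2/(a+b)$. Use this with $(a,b)=(h\cdot x,\ \ell(x))$ and with $(a,b)=(\ell(x),\ h\cdot x/\alpha)$.}
\begin{equation}\label{eq}
\ell(x)\;\le\; h\cdot x\;\le\;\alpha\,\ell(x)\qquad\text{for all }x\ge0 .
\end{equation}
The left inequality holds for $h=g$, because $w_{ij}/B_j\le g_i$, and it forces $h_i\ge\ell(e_i)=g_i$. So some $h$ satisfies \eqref{eq} if and only if $g$ does, that is, if and only if $g\cdot x\le\alpha\,\ell(x)$ for all $x\ge0$. Scaling each nonzero $x$ to $g\cdot x=1$ and writing $p_i=g_ix_i$, this condition reads
\[
\frac1\alpha\;\le\;\min_{x\ge0,\ g\cdot x=1}\ell(x)\;=\;\min_{p\in\Delta}\ \max_j\ \sum_i p_i\,u_{ij}\;=\;\nu .
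\]
The least such $\alpha$ is $1/\nu$.
\end{proof}

\subsection{Hardness of Partitioning}\label{app:partition}

We use two published results. Linear programs with rational data can be solved in polynomial time \cite{K79}. Given a nonempty family of three-element subsets (``triples'') of a finite set, it is NP-complete to decide whether the set can be split into two parts, neither of which contains a triple \cite{L73}.

\bigskip

\begin{proof}[Proof of Theorem \ref{th:partition}]
The value of a matrix game is the optimum of a linear program. By Theorem~\ref{th:main}, a proposed partition can thus be checked in polynomial time, and the problem is in NP.

Given a family of triples on an $n$-element set $J$, let the elements of $J$ be the resources, each of capacity $6$. For every triple $T$ and every $a\in T$, create an operation $(T,a)$ that uses $4$ units of $a$, $1$ unit of each of the other two members of $T$, and $2$ units of each resource outside $T$. Let $\alpha_0=4n/(2n+1)$. It suffices to show that a nonempty $P\subseteq J$ has $L(P)\le\alpha_0$ if and only if it contains no triple.

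Suppose that $P$ contains a triple $T$. The block with one copy of each of the three operations $(T,a)$ uses exactly $6$ units of every resource, so it is feasible. The optimal gas measure for $P$ charges $4/6$ for each of these operations. Hence $L(P)\ge2>\alpha_0$.

Suppose that $P$ contains no triple, and consider row $(T,a)$ of the game for $P$. If $a\in P$, the row has one entry $1$, at most one entry $1/4$, and all other entries $1/2$. If $a\notin P$, it has an entry $1$, and all its entries are at least $1/2$. In both cases the row sum is at least $|P|/2+1/4$, so the row average is at least
\[
\frac12+\frac1{4|P|}\;\ge\;\frac12+\frac1{4n}\;=\;\frac1{\alpha_0}.
\]
Against any mixture of rows, the best column pays at least the average of the columns. The value of the game is therefore at least $1/\alpha_0$, and Theorem~\ref{th:main} gives $L(P)\le\alpha_0$.
\end{proof}

\subsection{Non-additive Loads}\label{app:obs}

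\begin{proof}[Proof of Observation \ref{obs}]
The equivalence of Definition~\ref{def} with \eqref{eq} used only $\ell(tx)=t\,\ell(x)$. The left inequality of \eqref{eq} again forces $h_i\ge\ell(e_i)=g_i$, and it holds for $g$ because $\ell(x)\le\sum_i x_i\,\ell(e_i)=g\cdot x$. As before, some $h$ satisfies \eqref{eq} if and only if $g$ does, which happens if and only if $1/\alpha\le\min\{\ell(x):x\ge0,\ g\cdot x=1\}$. This minimum exists and is positive because $\ell$ is continuous and positive on that compact set, and it is at most $1$ because $\ell(x)\le g\cdot x$.
\end{proof}

\end{document}
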